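\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{The Probabilistic Profitable Tour Problem on a tree\\
with a limited number of contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic profitable tour problem, a company signs contracts with
customers who call for service independently at random, and maximizes expected
prizes minus expected travel cost. On a tree with $n$ nodes the problem is
known to be solvable in $O(n^2)$ time. The reason is that the optimal profit of
a sub-tree, as a function of a discount on its access road, has at most $n+1$
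linear pieces. We ask what happens when at most $k$ contracts may be signed.
We show that the number of pieces can then be $n^{\Omega(\log n)}$. Under the
Exponential Time Hypothesis (ETH), even deciding whether a positive profit is
attainable cannot be done in time $L^{o(\log L)}$, where $L$ is the input
length. For instances with $q$ distinct request probabilities we give an exact
algorithm running in time $L^{2q+O(1)}$, and prove under ETH that the exponent
must grow linearly with $q$. On trees of height at most $(\log_2 n)^2$ the
problem is solvable in quasi-polynomial time and, under ETH, is neither
polynomial nor NP-hard. NP-hardness on arbitrary trees is left open.
\end{abstract}

\section{Introduction}

In a routing problem with profits, the decision maker chooses whom to serve as
well as how to travel \citep{FDG05}. When requests are uncertain and the choice
must precede them, one obtains a problem of a priori optimization
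\citep{BJO90}. The Probabilistic Profitable Tour Problem (PPTP), studied by
\citet{ZWL17}, is of this kind. In the version considered here, a company
offers service contracts to some of its potential customers. Each day, every
customer under contract calls with a known probability. The company visits the
callers along a cheapest tour and collects their prizes. It seeks the set of
contracts with the largest expected daily profit.

On a tree, the deterministic problem takes linear time \citep{KLMPW03}; see
\citet{ABST14} for related problems on special networks. The probabilistic
problem was solved in $O(n^2)$ time on a line by \citet{AMR23} and on a tree by
\citet{AMR22}. The tree algorithm gives each sub-tree a \emph{bonus}, that is,
a discount on the road leading to it. As the bonus grows, the optimal sets form
a nested sequence, called a \emph{matryoshka}. Hence the optimal profit as a
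function of the bonus, the \emph{characteristic function}, has at most $n+1$
linear pieces.

A matryoshka can skip sizes. For example, identical customers at the end of a
long road enter it all together. We ask about the sizes in between: \emph{which
contracts should be signed if there can be at most $k$ of them?} Such a cap
arises whenever a contract ties up a resource, such as a device installed at
the customer's home. One can try to meet it by charging a fee per contract and
solving the problem without the cap. The resulting set is optimal for its own
size, but varying the fee also skips sizes. This is an instance of the approach
of \citet{NKA11} to size-constrained submodular minimization.

Earlier results do not settle the question. Size-constrained submodular
minimization is hard in general \citep{SF11}, but the expected cost on a tree
is a very special submodular function. With deterministic requests, a cap on a
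tree only adds a counter to a dynamic program, as in \citet{JN83}. A linear
function plus a single concave function of a weighted sum can also be minimized
under a cap in polynomial time (\citealp{Onn03}; see \citealp{YK21}, for a
polyhedral study). This corresponds to a tree with one shared edge. We know of
neither a polynomial algorithm nor a hardness result for the capped PPTP on
general trees.

We prove that the cap destroys both the small size of the characteristic
function and, under the Exponential Time Hypothesis (ETH), the tractability of
the problem. Let $L$ be the input length and $q$ the number of distinct request
probabilities.
\begin{itemize}
\item The capped characteristic function can have $n^{\Omega(\log n)}$ pieces.
For fixed $q\ge2$ it has $O(k^q)$ pieces and can have $\Omega(k^{q-1})$
(Proposition~\ref{P:upper} and Theorem~\ref{T:pieces}). These bounds are
unconditional.
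\item The problem is solvable in time $L^{2q+O(1)}$. Under ETH the exponent
must be linear in $q$, and for unrestricted $q$ time $L^{o(\log L)}$ is
impossible. These lower bounds hold even for deciding whether the optimum is
positive, so they apply to every multiplicative approximation
(Theorems~\ref{T:alg} and~\ref{T:hard}).
\item On trees of height at most $(\log n)^2$ the problem is solvable in
quasi-polynomial time. Under ETH it is neither polynomial nor NP-hard on these
trees (same theorems).
\end{itemize}
An additive approximation scheme completes the picture
(Proposition~\ref{P:approx}).

The main new idea is a way of placing alternative villages along a road so that
the expected cost of the road does not depend on which alternatives are chosen.
The bonus then acts as the target of a Subset Sum instance. The other
ingredients have precedents. We encode ``one item from each group'' by the
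digits of item sizes, as in reductions to unbounded knapsack \citep{Lue75}. We
recognize a subset sum by a squared deviation, as is done for half-products
\citep{BB98}, and we split an instance into blocks, as in \citet{PW10}. The
growth rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths
\citep{Gus80,Car83}. Our bound in terms of height adapts Gusfield's halving
argument, while our lower bound does not use Carstensen's construction.

Section~\ref{S:def} defines the problem. Section~\ref{S:prop} bounds the number
of pieces from above and from below. Section~\ref{S:alg} gives the algorithm
and the complexity results, and Section~\ref{S:concl} states what remains open.
Two computations are deferred to the Appendix.

\section{Notation and problem definition}\label{S:def}

\subsection{Notation}

Let $\cT$ be a tree with $n$ nodes, rooted at the depot. Its height $h$ is the
largest number of edges on a path from the root to a leaf. Each edge $e$ has a
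cost $c_e\ge0$, which covers both directions. A node is either a junction,
which cannot be selected, or a customer. Customer $v$ has a prize $p_v>0$ and
calls with probability $\pi_v\in(0,1]$, independently of the others. We write
$T$ for the set of customers, $T_e$ for those below edge $e$, and $q$ for the
number of distinct values $\pi_v$. The data are rationals in binary, of total
length $L$. Logarithms are to base $2$.

For $S\subseteq T$ put
\[
P(S)=\prod_{v\in S}(1-\pi_v),\qquad \Pi_S=1-P(S),\qquad
R(S)=\sum_{v\in S}p_v\pi_v .
\]
Thus $\Pi_S$ is the probability that some member of $S$ calls, and $R(S)$ is
the expected revenue.

Let $\cA$ be the sub-tree consisting of a node $a$ and all its descendants, and
let $d_a$ be the cost of the path from the depot to $a$. The \emph{branches} of
$\cA$ are the single node $a$ and the sub-trees rooted at the children of $a$.
For a set $I$ of branches, $A_I$ denotes the set of their customers.

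\subsection{Problem definition}

A cheapest tour uses an edge exactly when some caller lies below it. The
expected profit of a set $S$ of contracts is therefore
\[
G(S)=R(S)-\sum_e c_e\,\Pi_{S\cap T_e}.
\]
Given $\cT$ and an integer $k$ with $1\le k\le n$, the \emph{capped PPTP on a
tree} asks for a set attaining
\[
z^*=\max\{G(S): S\subseteq T,\ |S|\le k\}.
\]
The empty set is feasible, so $z^*\ge0$.

Following \citet{AMR22}, the profit of a set $S$ of customers of $\cA$ with
bonus $x\in[0,d_a]$ is
\begin{equation}\label{E:line}
G(S;x)=G(S)+x\,\Pi_S=g(S)-(d_a-x)\,\Pi_S,
\qquad\text{where } g(S)=G(S;d_a).
\end{equation}
It is the profit obtained when the path from the depot to $a$ is shortened by
$x$. We call $x\mapsto G(S;x)$ the \emph{line} of $S$. The \emph{capped
characteristic functions} are
\[
f^I_j(x)=\max\{G(S;x): S\subseteq A_I,\ |S|\le j\},
\qquad 0\le j\le k,\quad x\in[0,d_a].
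\]
We write $f^{\cA}_j$ when $I$ contains all branches, so that
$z^*=f^{\cT}_k(0)$.

\section{Properties}\label{S:prop}

Each $f^I_j$ is the upper envelope of finitely many lines. A \emph{piece} is a
maximal interval on which it is linear; if $d_a=0$ there is one piece. A
\emph{description} $\cD^I_j$ lists, for each piece, one feasible set whose line
agrees with $f^I_j$ on that piece. Different members of a description have
different slopes, and hence different values of $P$. Put
$K(I)=\max_{j\le k}|\cD^I_j|$.

We first bound $K(I)$ from above. We then construct the trees on which all our
lower bounds rest.

\subsection{Properties of the capped characteristic function}

Let $I'$ and $I''$ be disjoint sets of branches of $\cA$, and let
$S'\subseteq A_{I'}$ and $S''\subseteq A_{I''}$. These sets share no edge below
$a$, so $g(S'\cup S'')=g(S')+g(S'')$. With $y=d_a-x$ we obtain
\begin{align}
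G(S'\cup S'';x)&=g(S')+g(S'')-y+y\,P(S')P(S'')\label{E:prod}\\
&=G(S';x)+G\bigl(S'';\,d_a-yP(S')\bigr).\label{E:virtual}
\end{align}
Identity \eqref{E:virtual} and the replacement argument in part (i) below come
from \citet{AMR22}. Part (ii) needs a separate argument, since our descriptions
are not nested.

\begin{proposition}\label{P:merge}
Let $I=I'\cup I''$ with $I'\cap I''=\emptyset$.
\begin{itemize}
\item[(i)] The function $f^I_j$ is the upper envelope of the lines of the
candidates $S'\cup S''$, where $S'\in\cD^{I'}_i$, $S''\in\cD^{I''}_{j-i}$ and
$0\le i\le j$.
\item[(ii)] $K(I)\le(k+1)\bigl(K(I')+K(I'')\bigr)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:merge}]
(i) All candidates are feasible. Let $S'\cup S''$ be any optimal set at $x$,
split between $I'$ and $I''$, and put $i=|S'|$. The bonus $d_a-yP(S')$ lies in
$[0,d_a]$. By \eqref{E:virtual}, we can replace $S''$ without loss by a member
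of $\cD^{I''}_{j-i}$ that is optimal for this bonus. Exchanging roles, we can
then replace $S'$ by a member of $\cD^{I'}_i$.

(ii) We may assume $d_a>0$. Choose one candidate for each piece of $f^I_j$, and
consider those chosen with the same index $i$. Let $S'\cup S''$ and
$U'\cup U''$ be two of them. They are optimal at bonuses $d_a-y_1$ and
$d_a-y_2$, respectively, for some $y_1,y_2>0$. Suppose that
\[
\alpha=P(S')>\bar\alpha=P(U')\qquad\text{and}\qquad
\beta=P(S'')<\bar\beta=P(U'').
\]
The sets $S'\cup U''$ and $U'\cup S''$ are feasible. Use the first at the larger
of $y_1,y_2$ and the second at the smaller. By \eqref{E:prod}, the sum of the
two profits changes by
\[
(\alpha-\bar\alpha)(y_2\bar\beta-y_1\beta)\quad\text{if }y_1\le y_2,
\qquad
(\bar\beta-\beta)(y_1\alpha-y_2\bar\alpha)\quad\text{if }y_1>y_2 .
\]
In both cases the change is positive, which contradicts optimality. So, when
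$\cD^{I'}_i$ and $\cD^{I''}_{j-i}$ are ordered by $P$, the chosen pairs form a
chain in the product order. Such a chain has fewer than $K(I')+K(I'')$ members,
and $i$ takes at most $k+1$ values.
\end{proof}

A \emph{merging order} specifies, at each node, a binary tree according to which
its branches are united. These binary trees fit together into one binary tree
with $n$ leaves and $n-1$ merges.

\begin{proposition}\label{P:upper}
For every set $I$ of branches, $K(I)\le(k+1)^q$. Moreover, one can compute in
polynomial time a merging order in which every set $I$ that occurs satisfies
$K(I)\le 2n(k+1)^{h+\log n}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:upper}]
The slope $\Pi_S$ depends only on how many customers of each probability $S$
contains. This gives the first bound.

Suppose a sub-tree has $m$ nodes and its branches have $m_0,m_1,\dots$ nodes.
The integers $\lceil\log(m/m_i)\rceil$ satisfy Kraft's inequality. We can
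therefore construct a binary tree in which branch $i$ has depth at most
$1+\log(m/m_i)$. Do this at every node that has children. A root-to-leaf path
of the combined binary tree crosses at most $h$ of these local trees, and the
logarithms telescope. The combined tree thus has depth at most $h+\log n$.

A single node has $K\le2$. Passing from a child to its parent only restricts the
domain of a function, which creates no pieces. By induction,
Proposition~\ref{P:merge}(ii) gives $K(I)\le2m(k+1)^D$ whenever $I$ is formed
from $m$ nodes by $D$ levels of merges.
\end{proof}

\subsection{A family of trees}\label{S:family}

\paragraph{Villages.}
Fix integers $r\ge1$ and $M\ge r2^r$, and put
\[
W_t=M+2^{t-1}\quad(t=1,\dots,r),\qquad
k=\sum_{t=1}^rW_t=rM+2^r-1 .
\]
Note that $W_t\le2M$ and $k<(r+1)M$. The customers are partitioned into
\emph{villages}, and the villages into $r$ nonempty \emph{groups}. Every village
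of group $t$ has $W_t$ customers. A \emph{transversal} is a union of $r$
villages, one from each group. It has exactly $k$ customers.

Each customer $v$ has an integer \emph{label} $\ell_v\ge0$, to be chosen later.
Write $\ell(S)=\sum_{v\in S}\ell_v$. Let $H\ge8M$ be an integer such that
$\ell(S)\le H$ for all transversals $S$. The probabilities are defined by
\begin{equation}\label{E:prob}
1-\pi_v=b\,(1+\varepsilon\ell_v),\qquad\text{where } b=1-\frac1M,\quad
\varepsilon=H^{-4}.
\end{equation}
Since $\varepsilon\ell_v\le H^{-3}<1/M$, we have $0<\pi_v<1$. The next
estimates are proved in the Appendix. The second says that a part of a village
causes more than its proportional share of the trips there.

\begin{proposition}\label{P:village}
Every village $V$ satisfies $\frac12<\Pi_V<1$, and every nonempty proper subset
$X$ of $V$ satisfies
\[
\Pi_X-\frac{|X|}{|V|}\,\Pi_V\ge\frac1{64M^2}.
\]
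\end{proposition}

\paragraph{Roads.}
A path, the \emph{main road}, starts at the depot. Its first edge has cost $1$
and ends at a junction $a$, the root of the sub-tree $\cA$ that we study. For
each village $V$ of group $t$, the main road has a junction at distance
\begin{equation}\label{E:dist}
d_V=t-1+\frac1{\Pi_V}\ \in\ (t,t+1)
\end{equation}
from the depot. Junctions at equal distance are joined by edges of cost $0$.
From the junction of $V$, a lateral edge of cost $\Lambda=320\,rM^2$ leads to
one more junction. The customers of $V$ are attached to it by edges of cost
$0$.

\paragraph{Prizes.}
Put $\lambda=4r$. The prize of $v\in V$ is defined by
\begin{equation}\label{E:prize}
p_v\pi_v=\lambda+\frac{\Lambda\Pi_V+w_V}{|V|},\qquad\text{where }
w_V=b^k\sum_{v'\in V}\Bigl(\varepsilon\ell_{v'}
-\tfrac12\varepsilon^2\ell_{v'}^2\Bigr).
\end{equation}
We have $0\le w_V\le\varepsilon H\le1$, so all prizes are positive. The whole
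instance can be written down in time polynomial in $n$ and $\log H$.

\medskip
By \eqref{E:dist}, a village that calls less often lies farther away than the
others in its group. The two effects cancel exactly, whatever is chosen in the
other groups.

\begin{proposition}\label{P:road}
For every transversal $S=V_1\cup\dots\cup V_r$, the expected cost incurred on
the main road is exactly $r$. Consequently, for $x\in[0,1]$,
\begin{equation}\label{E:trans}
G(S;x)=\lambda k-r+\sum_{t=1}^r w_{V_t}+x\,\Pi_S .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:road}]
Let $V_t$ belong to group $t$, and let $E_t$ be the expected main-road cost of
$V_1\cup\dots\cup V_t$, with $E_0=0$. Village $V_t$ is the farthest of these.
If $E_{t-1}=t-1$, conditioning on whether $V_t$ calls gives
\[
E_t=\Pi_{V_t}\Bigl(t-1+\frac1{\Pi_{V_t}}\Bigr)+(1-\Pi_{V_t})(t-1)=t .
\]
By \eqref{E:prize}, the revenue of a complete village $V$ minus the expected
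cost of its lateral edge is $\lambda|V|+w_V$. Summing and using \eqref{E:line}
gives \eqref{E:trans}.
\end{proof}

The cap now enforces one choice in each of the $r$ groups.

\begin{proposition}\label{P:force}
For every $x\in[0,1]$, every set attaining $f^{\cA}_k(x)$ is a transversal.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:force}]
We first show that if $n_t\ge0$ are integers with $\sum_tn_tW_t=k$, then every
$n_t$ equals $1$. If $\sum_tn_t\ge r+1$, the sum $\sum_tn_tW_t$ exceeds
$(r+1)M>k$. If $\sum_tn_t\le r-1$, it is at most $(r-1)(M+2^{r-1})<rM\le k$.
Hence $\sum_tn_t=r$ and $\sum_tn_t2^{t-1}=2^r-1$. This expresses $2^r-1$ as a
sum of $r$ powers of two. Repeatedly replacing two equal powers by their sum
leads to the binary expansion, which also has $r$ terms. So no replacement is
possible, and every $n_t$ is $1$.

By \eqref{E:trans}, a transversal has profit at least $\lambda k-2r$. Let $S$ be
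any other set with $|S|\le k$. It contains at most $r$ complete villages. Its
main-road cost, net of the bonus, is nonnegative, and we ignore it.

If $S$ is a union of villages, then $|S|\le k-1$ by the first paragraph. Thus
$G(S;x)\le\lambda(k-1)+r=\lambda k-3r$.

Otherwise, some village $V$ meets $S$ in a nonempty proper subset $X$. By
Proposition~\ref{P:village}, every such subset contributes
\[
R(X)-\Lambda\Pi_X=\lambda|X|+\frac{|X|}{|V|}\,w_V
-\Lambda\Bigl(\Pi_X-\frac{|X|}{|V|}\Pi_V\Bigr)\le\lambda|X|+1-5r .
\]
Thus $G(S;x)\le\lambda k+r+1-5r\le\lambda k-3r$. In neither case is $S$
optimal.
\end{proof}

Among transversals, the bonus selects a prescribed sum of labels. For an integer
$s$ with $0\le s\le H$, put
\[
x_s=1-\varepsilon s,\qquad \gamma=b^k\varepsilon^2,\qquad
C_s=\lambda k-r+x_s-b^k\bigl(1-\varepsilon s-\tfrac12\varepsilon^2s^2\bigr).
\]

\begin{proposition}\label{P:target}
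Every transversal $S$ satisfies
\begin{equation}\label{E:square}
\Bigl|\,G(S;x_s)-C_s+\frac\gamma2\bigl(\ell(S)-s\bigr)^2\Bigr|\le\frac\gamma{16}.
\end{equation}
If some transversal has $\ell(S)=s$, then $f^{\cA}_k(x_s)\ge C_s-\gamma/16$ and
every optimal set at $x_s$ is such a transversal. Otherwise
$f^{\cA}_k(x_s)\le C_s-7\gamma/16$.
\end{proposition}

The proof is a second-order expansion of $P(S)$ and is given in the Appendix.

\subsection{The number of linear pieces}

\begin{theorem}\label{T:pieces}
For every $q\ge2$ there are instances with $q$ distinct probabilities,
arbitrarily large $k$ and $O(k^2)$ nodes in which $f^{\cA}_k$ has at least
$(k/q)^{q-1}$ pieces. When $q$ is unrestricted, there are instances with
arbitrarily large $n$ in which it has $n^{\Omega(\log n)}$ pieces.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:pieces}]
Take $r=q-1$, any $M\ge r2^r$, and $H=8M^r$. Give each group $M$ villages,
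numbered $0,\dots,M-1$. In village $i$ of group $t$, give label $M^{t-1}$ to
$i$ customers and label $0$ to the others. There are $q$ distinct labels and
$n=2+M(k+2r)=O(k^2)$ nodes.

By expansion in base $M$, each $s\in\{0,\dots,M^r-1\}$ equals $\ell(S)$ for
exactly one transversal $S$. By Proposition~\ref{P:target}, this transversal is
the only optimal set at $x_s$. Every piece has a set that is optimal throughout
it, so no piece contains two of the points $x_s$. Hence there are at least
$M^r\ge(k/q)^{q-1}$ pieces. For $M=r2^r$ we have $n=2^{O(r)}$ and
$M^r\ge2^{r^2}$, which proves the second statement.
\end{proof}

In these instances the optimal set behaves like an $r$-digit counter driven by
the bonus. Each village of the first group is selected on at least $M^{r-1}$
separate intervals, whereas in a matryoshka a customer who enters never leaves.

\section{An exact algorithm and its limits}\label{S:alg}

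The following recursive procedure computes the descriptions
$\cD^{\cA}_0,\dots,\cD^{\cA}_k$. It adds a counter to the bottom-up scheme of
\citet{AMR22}, and uses general envelopes in place of matryoshkas.

\medskip
\noindent\textbf{Algorithm} \texttt{SolveCapped}$(\cA)$
\begin{enumerate}
\item Compute the descriptions of the single node $a$ directly.
\item Call the procedure on each child sub-tree, and restrict the descriptions
it returns to $[0,d_a]$.
\item Unite the branches in the order given by Proposition~\ref{P:upper}. At
each merge and for each $j\le k$, list the candidates of
Proposition~\ref{P:merge}(i), and keep one for each piece of their upper
envelope on $[0,d_a]$.
\end{enumerate}

\begin{theorem}\label{T:alg}
The capped PPTP on a tree can be solved in time
\[
(k+1)^{2\min\{q,\;h+\log n\}}\cdot L^{O(1)} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:alg}]
\textbf{Correctness.} By Proposition~\ref{P:merge}(i) and induction, the
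procedure returns descriptions. At the depot the domain is $\{0\}$, so the only
member of $\cD^{\cT}_k$ attains $z^*$.

\textbf{Complexity.} Let $K$ be the largest size of a description that occurs.
Each of the $n-1$ merges examines $O(k^2K^2)$ lines, whose envelopes are found
by sorting by slope and scanning. The coefficients of each line are $G(S)$ and
$\Pi_S$ for some set $S$, so they have length polynomial in $L$. Since
$\log K\le n$, the time is $K^2L^{O(1)}$. Now apply Proposition~\ref{P:upper}.
\end{proof}

We turn to lower bounds. ETH asserts that, for some $\delta_0>0$, no algorithm
decides 3-SAT with $\nu$ variables in time $O(2^{\delta_0\nu})$. By the
sparsification lemma of \citet{IPZ01}, the same then holds, with another
constant, when $\nu$ is replaced by $\nu+\mu$, where $\mu$ is the number of
clauses. The textbook reduction to Subset Sum \citep[Section~34.5.5]{CLRS09}
produces $2(\nu+\mu)$ integers and a target, each with at most $\nu+\mu$ decimal
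digits. This gives the following standard fact.

\begin{fact}\label{F:eth}
Under ETH there is $\delta>0$ such that no algorithm solves the following
problem in time $O(2^{\delta N})$: given $N$ nonnegative integers and a target
$s\ge0$, all smaller than $4^N$, decide whether some subset of the integers has
sum $s$.
\end{fact}

\begin{proposition}\label{P:red}
There is a constant $\kappa$ with the following property. Given an instance of
the problem in Fact~\ref{F:eth} and positive integers $r,u$ with $ru\ge N$, one
can construct in time at most $2^{\kappa(r+u)}$ an instance of the capped PPTP
on a tree such that $z^*>0$ if and only if a subset of sum $s$ exists. The tree
has at least $2^r$ nodes and height at most $r2^u+4$. In addition, one may
require either of the following:
\begin{itemize}
\item[(A)] there are at most $3r+2$ distinct probabilities;
\item[(B)] the cap is at most $(r+1)r2^r$.
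\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:red}]
Split the integers into $r$ blocks of at most $u$ each. In the construction of
Section~\ref{S:family}, let group $t$ have one village $V$ for each subset of
block $t$. We choose the labels so that $\ell(V)$ is the sum of that subset.

For (B), take $M=r2^r$, give the whole sum to one customer of $V$, and give
label $0$ to the others. For (A), take $M=3r2^{r+u}$. The sum is smaller than
$N4^N\le2^{3ru}$, so it has at most $3r$ digits in base $2^u$. For
$i=0,\dots,3r-1$, give label $2^{ui}$ to as many customers as the $i$-th digit
indicates. This uses fewer than $3r2^u\le M$ customers, and the others get label
$0$. Thus at most $3r+1$ labels occur.

In both cases take $H=8^{N+1}M$. A subset of sum $s$ exists exactly when some
transversal has $\ell(S)=s$. Reduce the cost of the first edge from $1$ to
$\varepsilon s$, so that the profit of each set $S$ becomes $G(S;x_s)$. By
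Proposition~\ref{P:target}, the optimum exceeds $\zeta=C_s-\gamma/4$ if a subset
of sum $s$ exists, and is below $\zeta$ otherwise.

It remains to move the threshold to zero. Put
$Z=|\zeta|+(R(T)+1)/\min_v\pi_v$. Join a new depot to the old one by an edge of
cost $Z$. Turn the old depot into a customer $v_0$ with probability $1$ and
prize $Z-\zeta>0$, and raise the cap to $k+1\le(r+1)M$. A nonempty set without
$v_0$ has negative profit, because the expected cost of the new edge exceeds its
revenue. A set $S\cup\{v_0\}$ with $v_0\notin S$ has profit $G(S;x_s)-\zeta$,
and is feasible exactly when $|S|\le k$. This proves the equivalence.

There are at most $r2^u$ villages, which gives the bound on the height. Finally,
$2^r\le n\le2^{O(r+u)}$ and $\log H=O(ru)$, which gives the bound on the time.
\end{proof}

\begin{theorem}\label{T:hard}
Assume ETH. There is a constant $c>0$ such that the following hold for the
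problem of deciding whether $z^*>0$ in the capped PPTP on a tree.
\begin{itemize}
\item[(i)] It cannot be solved in time $L^{o(\log L)}$.
\item[(ii)] For every sufficiently large fixed $q$, it cannot be solved in time
$O(L^{cq})$ on instances with at most $q$ distinct probabilities.
\item[(iii)] For every sufficiently large fixed $k$, it cannot be solved in time
$O(L^{c\log k})$ on instances with cap at most $k$.
\item[(iv)] On trees of height at most $(\log n)^2$, it cannot be solved in time
$L^{o(\log\log L)}$. Yet neither it nor the optimization problem is NP-hard on
these trees.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:hard}]
We apply Proposition~\ref{P:red} with different parameters. In all cases
$L\le2^{\kappa(r+u)}$.

(i) Take $r=u=\lceil\sqrt N\rceil$. Then $\log L=O(\sqrt N)$, so
$L^{o(\log L)}=2^{o(N)}$, contrary to Fact~\ref{F:eth}.

(ii) and (iii). Fix $r$ and take $u=\lceil N/r\rceil$. An algorithm with running
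time $O(L^\alpha)$, where $\alpha\ge1$, would solve Subset Sum in time
$O(2^{\alpha\kappa N/r})$. Hence $\alpha>\delta r/\kappa$. For (ii), use option
(A) with $r=\lfloor(q-2)/3\rfloor$, which is at least $q/4$ for large $q$. For
(iii), use option (B) with $r=\lfloor(\log k)/2\rfloor$. For large $k$ we have
$r\ge(\log k)/4$ and $(r+1)r2^r\le k$. In both cases $c=\delta/(4\kappa)$ works.

(iv) Take $u=\lceil(\log N)/2\rceil$ and $r=\lceil N/u\rceil$. For large $N$ the
height is at most $2r\sqrt N+4\le r^2\le(\log n)^2$. Also
$\log L=O(N/\log N)$, so $L^{o(\log\log L)}=2^{o(N)}$, contrary to
Fact~\ref{F:eth}. On the other hand, Theorem~\ref{T:alg} solves the problem on
such trees in time $2^{O((\log L)^3)}$. A polynomial reduction from 3-SAT would
therefore put 3-SAT in quasi-polynomial time, contrary to ETH.
\end{proof}

Any algorithm that guarantees a positive fraction of $z^*$ decides whether
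$z^*>0$, so the same time bounds apply to it. Additive errors behave
differently. They can be handled by rounding, in the manner of \citet{IK75}.

\begin{proposition}\label{P:approx}
Given a rational $\eta\in(0,1)$, a set of at most $k$ customers with profit at
least $z^*-\eta R(T)$ can be found in time polynomial in $L$ and $1/\eta$. Under
ETH, this cannot be done in time $(1/\eta)^{o(1)}L^{O(1)}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:approx}]
Put $\Delta=\eta R(T)/n$ and modify Step 3 as follows. Add the empty set to the
candidates, and discard those with $g(S)<0$, which it dominates. For each value
of $\lfloor g(S)/\Delta\rfloor$, keep one candidate with the smallest $\Pi_S$.
Since $g(S)\le R(T)$, at most $n/\eta+1$ sets remain. By \eqref{E:line}, their
envelope is within $\Delta$ of that of all candidates on $[0,d_a]$. The two
replacements in the proof of Proposition~\ref{P:merge}(i) show that the errors
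already present in the merged lists add up. After $n-1$ merges the error is at
most $n\Delta=\eta R(T)$.

For the lower bound, take the instance in the proof of Proposition~\ref{P:red}
before $v_0$ is added, with $r=u=\lceil\sqrt N\rceil$. Both $L$ and
$R(T)\le n(\lambda+\Lambda+1)$ are $2^{O(\sqrt N)}$. Since $b^M\ge1/4$, we have
$\gamma\ge4^{-(r+1)}H^{-8}=2^{-O(N)}$. By Proposition~\ref{P:target}, a solution
within $\gamma/8$ of the optimum has profit above $\zeta$ exactly when a subset
of sum $s$ exists. So $\eta=2^{-\Theta(N)}$ suffices, and the stated running
time would be $2^{o(N)}$.
\end{proof}

\section{Conclusions}\label{S:concl}

On a tree, a fee per contract leaves the PPTP solvable in quadratic time. A cap
on the number of contracts can make its characteristic function
superpolynomially large and, under ETH, excludes any polynomial algorithm. The
difficulty comes from the diversity of the request probabilities: under ETH, the
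best exponent for $q$ distinct probabilities is $\Theta(q)$.

We have not determined whether the capped problem on trees of arbitrary height
is NP-hard or solvable in quasi-polynomial time. A better choice of village
sizes cannot turn our reduction into a polynomial one. Indeed, if
$\sum_tn_tW_t=\sum_tW_t$ has only the all-ones solution in $\{0,1,2\}^r$, then
the $W_t$ have distinct subset sums, which forces $k\ge2^r-1$. The construction
also relies on lateral edges, so the capped problem on a line remains open as
well.

\begin{thebibliography}{99}

\bibitem[Angelelli et~al.(2014)]{ABST14}
Angelelli, E., Bazgan, C., Speranza, M.~G., and Tuza, Z. (2014). Complexity and
approximation for traveling salesman problems with profits. \emph{Theoretical
Computer Science}, 531:54--65.

\bibitem[Angelelli et~al.(2022)]{AMR22}
Angelelli, E., Mansini, R., and Rizzi, R. (2022). Solving the probabilistic
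profitable tour problem on a tree. arXiv preprint. Journal version: A
polynomial-time algorithm for the probabilistic profitable tour problem on a
tree, \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0306.

\bibitem[Angelelli et~al.(2023)]{AMR23}
Angelelli, E., Mansini, R., and Rizzi, R. (2023). Solving the probabilistic
profitable tour problem on a line. \emph{Optimization Letters},
17(8):1873--1888.

\bibitem[Badics and Boros(1998)]{BB98}
Badics, T. and Boros, E. (1998). Minimization of half-products.
\emph{Mathematics of Operations Research}, 23(3):649--660.

\bibitem[Bertsimas et~al.(1990)]{BJO90}
Bertsimas, D.~J., Jaillet, P., and Odoni, A.~R. (1990). A priori optimization.
\emph{Operations Research}, 38(6):1019--1033.

\bibitem[Carstensen(1983)]{Car83}
Carstensen, P.~J. (1983). \emph{The Complexity of Some Problems in Parametric
Linear and Combinatorial Programming}. PhD thesis, University of Michigan.

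\bibitem[Cormen et~al.(2009)]{CLRS09}
Cormen, T.~H., Leiserson, C.~E., Rivest, R.~L., and Stein, C. (2009).
\emph{Introduction to Algorithms}, third edition. MIT Press.

\bibitem[Feillet et~al.(2005)]{FDG05}
Feillet, D., Dejax, P., and Gendreau, M. (2005). Traveling salesman problems
with profits. \emph{Transportation Science}, 39(2):188--205.

\bibitem[Gusfield(1980)]{Gus80}
Gusfield, D. (1980). \emph{Sensitivity Analysis for Combinatorial
Optimization}. PhD thesis, University of California, Berkeley.

\bibitem[Ibarra and Kim(1975)]{IK75}
Ibarra, O.~H. and Kim, C.~E. (1975). Fast approximation algorithms for the
knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4):463--468.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly
exponential complexity? \emph{Journal of Computer and System Sciences},
63(4):512--530.

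\bibitem[Johnson and Niemi(1983)]{JN83}
Johnson, D.~S. and Niemi, K.~A. (1983). On knapsacks, partitions, and a new
dynamic programming technique for trees. \emph{Mathematics of Operations
Research}, 8(1):1--14.

\bibitem[Klau et~al.(2003)]{KLMPW03}
Klau, G.~W., Ljubi\'c, I., Mutzel, P., Pferschy, U., and Weiskircher, R. (2003).
The fractional prize-collecting Steiner tree problem on trees. In
\emph{Proceedings of ESA 2003}.

\bibitem[Lueker(1975)]{Lue75}
Lueker, G.~S. (1975). Two NP-complete problems in nonnegative integer
programming. Technical report, Princeton University.

\bibitem[Nagano et~al.(2011)]{NKA11}
Nagano, K., Kawahara, Y., and Aihara, K. (2011). Size-constrained submodular
minimization through minimum norm base. In \emph{Proceedings of ICML 2011}.

\bibitem[Onn(2003)]{Onn03}
Onn, S. (2003). Convex matroid optimization. \emph{SIAM Journal on Discrete
Mathematics}, 17(2):249--253.

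\bibitem[P\u{a}tra\c{s}cu and Williams(2010)]{PW10}
P\u{a}tra\c{s}cu, M. and Williams, R. (2010). On the possibility of faster SAT
algorithms. In \emph{Proceedings of SODA 2010}.

\bibitem[Svitkina and Fleischer(2011)]{SF11}
Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based
algorithms and lower bounds. \emph{SIAM Journal on Computing},
40(6):1715--1737.

\bibitem[Yu and K\"u\c{c}\"ukyavuz(2021)]{YK21}
Yu, Q. and K\"u\c{c}\"ukyavuz, S. (2021). Strong valid inequalities for a class
of concave submodular minimization problems under cardinality constraints.
arXiv:2103.04398.

\bibitem[Zhang et~al.(2017)]{ZWL17}
Zhang, M., Wang, J., and Liu, H. (2017). The probabilistic profitable tour
problem. \emph{International Journal of Enterprise Information Systems},
13(3):51--64.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{P:village}]
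Put $W=|V|$, so that $M<W\le2M$. Since $M\ge2$, we have $1/4\le b^M<1/e$. The
village $V$ belongs to some transversal, so $\ell(X)\le H$ for all
$X\subseteq V$. By \eqref{E:prob} and $H\ge8M$,
\begin{equation}\label{E:close}
0\le P(X)-b^{|X|}\le e^{\varepsilon H}-1\le2H^{-3}\le\frac1{64M^2}.
\end{equation}
In particular $0<P(V)<1/e+1/256<1/2$, which is the first claim.

Define $\varphi(j)=1-b^j-\frac jW(1-b^W)$. Then $\varphi(0)=\varphi(W)=0$, and
for $0<j<W$,
\[
2\varphi(j)-\varphi(j-1)-\varphi(j+1)=b^{j-1}(1-b)^2
\ge\frac{b^{2M}}{M^2}\ge\frac1{16M^2}.
\]
So $\varphi$ is concave, and hence nonnegative, on $\{0,\dots,W\}$. The same
inequality then gives $\varphi(j)\ge1/(32M^2)$ for $0<j<W$. Applying
\eqref{E:close} to $X$ and to $V$, we conclude that
\[
\Pi_X-\frac{|X|}{W}\,\Pi_V\ge\varphi(|X|)-\frac1{64M^2}\ge\frac1{64M^2}.
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:target}]
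Let $S=V_1\cup\dots\cup V_r$, and put $\sigma=\ell(S)$ and
$\tau=\sum_{v\in S}\ell_v^2$. For $j=2,3$, let $\theta_j$ be the sum of the
terms of degree at least $j$ in $\varepsilon$ in the expansion of
$\prod_{v\in S}(1+\varepsilon\ell_v)$. The terms of degree $i$ are nonnegative
and sum to at most $(\varepsilon\sigma)^i/i!$. Since
$\varepsilon\sigma\le\varepsilon H\le1$ and $\sum_{i\ge2}1/i!<1$, we have
$0\le\theta_j\le(\varepsilon H)^j$. Moreover,
\[
P(S)=b^k(1+\varepsilon\sigma+\theta_2),\qquad
\theta_2=\tfrac12\varepsilon^2(\sigma^2-\tau)+\theta_3,\qquad
\sum_tw_{V_t}=b^k\bigl(\varepsilon\sigma-\tfrac12\varepsilon^2\tau\bigr).
\]
Substituting in \eqref{E:trans} gives
\begin{align*}
G(S;x_s)&=\lambda k-r+x_s+\sum_tw_{V_t}-P(S)+\varepsilon s\,P(S)\\
&=\lambda k-r+x_s+b^k\bigl(-1-\tfrac12\varepsilon^2\sigma^2-\theta_3
+\varepsilon s+\varepsilon^2s\sigma+\varepsilon s\,\theta_2\bigr)\\
&=C_s-\frac\gamma2(\sigma-s)^2+b^k(\varepsilon s\,\theta_2-\theta_3).
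\end{align*}
Both $\varepsilon s\,\theta_2$ and $\theta_3$ lie between $0$ and
$(\varepsilon H)^3=\varepsilon^2/H\le\varepsilon^2/16$. This proves
\eqref{E:square}.

A transversal with $\sigma=s$ therefore has profit at least $C_s-\gamma/16$. Any
other transversal has $(\sigma-s)^2\ge1$, and profit at most $C_s-7\gamma/16$.
By Proposition~\ref{P:force} only transversals can be optimal, and the remaining
claims follow.
\end{proof}

\end{document}
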